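# The Minimax Regret of Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly commits to a policy in a cooperative two-agent Markov decision process. It never sees a reward and must infer the common objective from its partner's responses. How well can it come to cooperate, and how soon? We answer both questions without identifiability assumptions, in terms of one function $\rho$ that measures the value of the information that no commitment can elicit. With an optimal partner, the minimax regret of every game is $\rho(0)T+O(\log T)$. If every state is a possible starting state, polynomially many episodes suffice to come within a polynomial factor of the level set by $\rho$. The latter can also be done in polynomial time, from trajectories of any near-optimal partner, provided that commitments may use memory. Without memory the problem is NP-hard.

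## 1 Introduction

An assistant that shares an environment with a person can learn what she wants by changing the choices she faces. If it controls the doors of a maze, each layout it offers is a question, and the route she takes is her answer. However, the assistant can only ask the questions that the dynamics permit. An answer describes what she prefers within the layout on offer, whereas the assistant needs to know which layout she would like best.

Kleine Büning, George and Dimitrakakis (2022) formalised this problem as Interactive Inverse Reinforcement Learning (IRL). They showed that a perfectly informative commitment exists if the learner can induce arbitrary dynamics. They also proved vanishing average regret, without a rate, under an identifiability assumption. They left open whether there are problem-dependent upper and lower regret bounds, and expected such bounds to involve the learner's power over the transitions.

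We give such bounds. Call a set of rewards *$\delta$-confusable* if every commitment has a response that is $\delta$-optimal for all of them. Let $\rho(\delta)$ be the most that the team could gain from being told which member of such a set is the true reward. It is easy to see that this loss is unavoidable. Our results show that it is essentially the only obstacle, even though $\rho$ refers to a continuum of commitments and the learner can try only a few.

**Outline and Contribution.** Section 2 reviews earlier work, and Section 3 defines the model and $\rho$. Section 4 treats optimal partners. The minimax regret of every game is $\rho(0)T+O(\log T)$, so it is either linear or at most logarithmic (Theorem 1). If the initial distribution has full support, the cost of exploration is polynomial (Theorem 2). For rewards of finite precision, every learnable game of this kind has polynomial total regret, independently of $T$ and of how weak the learner's influence is. Section 5 treats suboptimal partners and gives a polynomial-time algorithm that uses only trajectories (Theorem 3). Propositions 1–3 show that the logarithm, the support condition and the use of memory are each necessary. Section 6 concludes, and the Appendix contains all proofs.

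## 2 Related Work

**Inverse Reinforcement Learning.** Optimal behaviour imposes linear constraints on the reward (Ng and Russell, 2000). Amin and Singh (2016) identify the reward quickly when all environments are available. For a restricted family, they prove a greedy guarantee on the volume of rewards eliminated, which does not bound regret. Villin et al. (2026) give sample complexity bounds for choosing dynamics in entropy-regularised IRL. Bergerault et al. (2026) obtain minimax rates for entropy-regularised followers in normal-form Stackelberg games, and list dynamic games as open. We assume no likelihood model for the partner.

Cutting planes have been used for repeated IRL (Amin et al., 2017) and online inverse optimisation (Gollapudi et al., 2021), where horizon-free regret is now known (Cai et al., 2026; Sakaue, 2026). In those problems the expert solves the task on which the learner is scored, so every costly mistake is corrected. Here a costly commitment may reveal nothing.

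**Learning in Stackelberg and assistance games.** Learning to commit can take exponentially many rounds, both in general-sum games (Peng et al., 2019) and in cooperative games (Zhao et al., 2023). Proposition 2 is in the spirit of the latter result, and Theorem 2 shows that exploring starts remove the obstruction in our model. Ananthakrishnan et al. (2026) give efficient algorithms for assistance games in which the designer programs both agents. We control only one.

**Techniques.** Checking a central hypothesis against a short certificate is an idea from exact learning (Hegedüs, 1995; Hellerstein et al., 1996). Minimax regret over a set of rewards is used by Regan and Boutilier (2009), and Bellman inequalities serve as a teaching target in Brown and Niekum (2019). Lemma 3 adapts the self-generating sets of Abreu et al. (1990). Letchford et al. (2012) use related sets of achievable values to compute commitments when rewards are known.

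## 3 Setting

A learner $\mathcal A_1$ and an expert $\mathcal A_2$ act simultaneously in a known finite MDP $(\mathcal S,A_1,A_2,\mathcal P,\gamma)$ with initial distribution $D$. Only the expert knows the joint reward $r^*\in\mathbb R^{\mathcal S}$. It lies in a known polytope $\mathcal R\subseteq[-1,1]^{\mathcal S}$ containing $0$, for example the whole cube. We write
$$n=|\mathcal S|\ge2,\qquad m=n|A_1||A_2|,\qquad H=\frac1{1-\gamma},\qquad \kappa=\frac{H}{\min_sD(s)}.$$
The game has *exploring starts* if $\kappa<\infty$.

**Interaction.** In episode $t$ the learner announces a commitment $\pi^1_t$, and the expert picks a response $\pi^2_t$. Under *full information* the learner sees $\pi^2_t$. Under *partial information* it sees one trajectory, which starts from $D$ and stops with probability $1-\gamma$ after each step.

Commitments and responses are stationary randomised policies unless stated otherwise. A *commitment with memory* has a finite set of configurations $(s,z)$, including one starting configuration for each state $s$. It specifies a mixed action in each configuration, and a random rule for the next $z$ given $(s,z,a,b,s')$. The memory $z$ is displayed to the expert, whose response is a policy on configurations.

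### 3.1 Preliminaries

For a joint policy $\pi=(\pi^1,\pi^2)$, let $y_s(\pi)\in\mathbb R^n$ be the vector of expected discounted state visits from $s$. Then $\|y_s(\pi)\|_1=H$ and $V_\pi(s;r)=\langle y_s(\pi),r\rangle$. Put $V^*_{\pi^1}(s;r)=\max_{\pi^2}V_{\pi^1,\pi^2}(s;r)$.

**Behavioural Model.** A response $\pi^2$ is *$\delta$-optimal for $r$* if $V_{\pi^1,\pi^2}(s;r)\ge V^*_{\pi^1}(s;r)-\delta$ for all $s$. The expert is *$\eta$-rational* if each of her responses is $\eta$-optimal for $r^*$. Her choice among such responses is arbitrary and may depend on the past. Optimal experts have $\eta=0$. Boltzmann experts with inverse temperature $\beta$ are $\eta$-rational for $\eta=H\ln|A_2|/\beta$.

**Objective and Regret.** Let $V^*(r)=\max_\pi\mathbb E_{s\sim D}V_\pi(s;r)$. A deterministic stationary joint policy attains this maximum. The regret of $\pi$ is
$$\mathcal L(\pi,r)=V^*(r)-\mathbb E_{s\sim D}V_\pi(s;r).$$
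A *mixture* $q$ is a distribution over deterministic stationary joint policies, and $\mathcal L(q,r)$ is its expected regret. The minimax regret $\mathrm{Reg}_T$ is the infimum over learners of the supremum, over $r^*\in\mathcal R$ and optimal experts, of $\mathbb E\sum_{t\le T}\mathcal L(\pi_t,r^*)$. Here information is full and the learner knows $T$.

### 3.2 What Interaction Cannot Reveal

**Definition 1.** A nonempty set $F\subseteq\mathcal R$ is *$\delta$-confusable* if every commitment has a response that is $\delta$-optimal for all $r\in F$. Define
$$\Gamma(F)=\sup_\mu\big\{\mathbb E_\mu V^*(r)-V^*(\mathbb E_\mu r)\big\},\qquad \rho(\delta)=\sup\{\Gamma(F):F\text{ is }\delta\text{-confusable}\},$$
where $\mu$ ranges over finitely supported distributions on $F$. Define $\rho^+$ in the same way using commitments with memory, so that $\rho^+\le\rho$.

The term in braces is the value of perfect information under the prior $\mu$. The more environments the learner can create, the fewer sets are confusable. This is how its power over the transitions enters our bounds.

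**Lemma 1.** *The following hold. Parts (ii) and (iii) also hold for $\rho^+$ and learners that use memory.*

*(i) $\Gamma(F)=\min_q\sup_{r\in F}\mathcal L(q,r)$.*

*(ii) $\rho$ is nondecreasing, and $\rho(c\delta)\le c\rho(\delta)$ for $c\ge1$.*

*(iii) For every $\varepsilon>0$ there are a prior on $\mathcal R$ and an $\eta$-rational expert against which every learner has expected regret at least $\rho(\eta)-\varepsilon$ in every episode.*

## 4 Cooperating with an Optimal Partner

### 4.1 The Minimax Regret

**Theorem 1.** *For every game there is a constant $C$ such that, for all $T\ge2$,*
$$\rho(0)\,T\le\mathrm{Reg}_T\le\rho(0)\,T+C\log T.$$

Whether a game can be learned is therefore decided by pairs of rewards.

**Corollary 1.** *The following are equivalent: (i) $\mathrm{Reg}_T=o(T)$; (ii) $\mathrm{Reg}_T=O(\log T)$; (iii) any two rewards that form a $0$-confusable set share an optimal commitment.*

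We call such games *learnable*. If the identifiability assumption of Kleine Büning et al. (2022, Proposition 1) holds for every possible true reward, then (iii) holds (Appendix A.5). The logarithm in (ii) cannot be improved.

**Proposition 1.** *There is a learnable game with 13 states, uniform $D$ and $\mathcal R=[-1,1]^{\mathcal S}$ in which $\mathrm{Reg}_T=\Omega(\log T)$.*

The constant $C$ can be exponentially large. With exploring starts we obtain polynomial bounds.

**Theorem 2.** *Suppose that the game has exploring starts.*

*(a) For every $\delta\in(0,1]$,*
$$\mathrm{Reg}_T\le(\kappa\rho(\delta)+\delta)\,T+8Hmn(n+1)\ln(40nH/\delta).$$

*(b) If the entries of $r^*$ are multiples of $1/N$ for a known integer $N$, then some learner has regret at most*
$$\kappa\rho(0)\,T+O\big(Hmn^3\log(nN)\big),$$
*where the implied constant is absolute.*

In a learnable game, the bound in (b) depends on neither $T$, $\mathcal P$ nor $D$. Full support is nevertheless essential.

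**Proposition 2.** *For every integer $k\ge1$ and every $p\in[0,1/2]$ there is a game with $n=3k+3$, $\gamma=1/2$ and $\min_sD(s)=p/n$ with the following properties. We have $\rho(\delta)\le10\sqrt\delta+4p$ for $\delta\le1$. Yet every learner, even with memory, has worst-case regret at least $T/16$ whenever $T\le e^{k/8}/2$.*

For $p=0$, this is a learnable game that takes exponentially long to learn. For $p=1/\mathrm{poly}(k)$ and $\delta=p^2$, it shows that a factor $\Omega(\kappa/n)$ in front of $\rho(\delta)$ is unavoidable with polynomial exploration.

### 4.2 An Algorithm Based on Certificates

The function $\mathcal L(q,\cdot)$ can have exponentially many linear pieces. With exploring starts, $m$ linear functions approximate it.

**Lemma 2.** *For every mixture $q$ there are linear functions $\ell_1,\dots,\ell_k$ such that*
$$\mathcal L(q,r)\le\max_j\ell_j(r)\le\lambda\,\mathcal L(q,r)\qquad\text{for all }r\in\mathbb R^n.$$
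*One can always take $(k,\lambda)=((|A_1||A_2|)^n,1)$. With exploring starts one can take $(k,\lambda)=(m,\kappa)$, and then $|\ell_j(r)|\le2H^2\|r\|_\infty$.*

Algorithm 1 guesses the expert's response to every commitment. It then tests only those guesses on which its own decision depends.

> **Algorithm 1: Interactive IRL via Certificates**
>
> Given $\delta\in(0,1]$, set $\xi=\delta/(10n)$ and $W=[-2,2]^n$.
>
> 1. Let $c$ be the centroid of $W$. For each $\pi^1$, let $\sigma(\pi^1)$ be an optimal response under $c$. Let $F$ be the set of $r\in\mathcal R$ for which every $\sigma(\pi^1)$ is $\delta$-optimal.
> 2. Let $q$ attain the minimum in Lemma 1(i). If $F$ is empty, take any $q$.
> 3. Choose a set $X$ of at most $k(n+1)$ commitments with this property: if $r\in\mathcal R$ and $\sigma(\pi^1)$ is $\delta$-optimal for $r$ for all $\pi^1\in X$, then $\mathcal L(q,r)<\lambda\rho(\delta)+\delta$.
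> 4. Play each $\pi^1\in X$ and observe $\pi^2$. For each $s$, form $v=y_s(\pi^1,\pi^2)-y_s(\pi^1,\sigma(\pi^1))$.
> 5. If some such $v$ has $\max_{r\in W}\langle v,r\rangle>\delta$, replace $W$ by $W\cap\{r:\langle v,r\rangle\ge-\xi\}$ and go to step 1.
> 6. In each remaining episode, draw a joint policy from $q$ and commit to its first component.

*Proof sketch for Theorems 1 and 2.* Each $\ell_j$ is small on $F$, which is an intersection of convex sets indexed by commitments. By Helly's theorem, $n+1$ of these sets already force $\ell_j$ to be small. Every failed test removes a constant fraction of $W$. For Theorem 1 we also show that $\rho$ is Hölder continuous at $0$.

**Remark 1.** The proof uses nothing about how the probing environments arise. It applies to any family of environments on $\mathcal S$, with $\rho$ defined relative to that family. Thus $O(mn^2\log(nH/\delta))$ adaptively chosen environments yield a policy with regret at most $\kappa\rho(\delta)+\delta$ in the target MDP. Observing the expert in the entire family cannot guarantee less than $\rho(0)$.

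**Remark 2.** With exploring starts, Theorems 1 and 2 extend to partial information. Repeat each commitment until every state has been a starting state. The expert's first actions then form an optimal response. This multiplies the expected cost of exploration by $O(\log n/\min_sD(s))$.

## 5 Cooperating with a Suboptimal Partner

Algorithm 1 relies on exact optimality and is not computationally efficient. The next result removes both limitations. For statements about running time, the input is rational and $\mathcal R$ is given by linear inequalities.

**Theorem 3.** *Suppose that the game has exploring starts and the expert is $\eta$-rational. Let $\delta\in(0,1]$ satisfy $\delta\ge\eta$, and let $p\in(0,1)$. Algorithm 2 uses commitments with memory and observes only trajectories. It stops after $\tilde O(mn^6\kappa^2/\delta^2)$ episodes, in time polynomial in the input length, $\kappa$, $1/\delta$ and $\log(1/p)$.*

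*With probability at least $1-p$, it returns a deterministic stationary commitment whose regret, under every $\eta$-optimal response, is at most*
$$18\,n\kappa\,\rho^+(\delta)+2\delta.$$

By Lemma 1(iii), no learner can guarantee less than $\rho^+(\eta)$, even with full information and unlimited episodes and computation. For $0<\eta\le1$, the choice $\delta=\eta$ therefore matches the lower bound in every such game, up to a polynomial factor and an additive $2\eta$.

### 5.1 Designing Informative Commitments

For two rewards $u$ and $w$, define their *disagreement*
$$d(\pi^1,s)=V^*_{\pi^1}(s;u)+V^*_{\pi^1}(s;w)-V^*_{\pi^1}(s;u+w).$$
This is the least possible sum of a response's losses from $s$ under $u$ and under $w$. When it is large, whatever the expert does is evidence against one of the two rewards.

**Lemma 3.** *Given rational $u,w\in[-2,2]^n$, one can find a commitment with memory and a state whose disagreement is within $\delta$ of the supremum over all such pairs. This takes time polynomial in the input length, $H$ and $1/\delta$.*

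Stationary commitments cannot replace commitments with memory.

**Proposition 3.** *Consider games with two actions per agent, $\gamma=1/2$, uniform $D$ and $\rho(\delta)\le16\delta$ for all $\delta$. Let the expert be optimal and information be full. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner using stationary commitments has regret $\mathrm{poly}(n)\,T^{1-\alpha}$ on all these games, for any fixed $\alpha>0$.*

On the same games, Theorem 3 with $\delta=T^{-1/3}$ and $p=1/T$ gives regret $\tilde O(\mathrm{poly}(n)\,T^{2/3})$.

### 5.2 Learning from Trajectories

Set $\tau=\delta/(8n\kappa H)$, $B=r^*+[-\tau,\tau]^n$ and $\mathcal R_\tau=\mathcal R+[-\tau,\tau]^n$.

**Lemma 4.** *Suppose that $d(\pi^1,s)>4\delta$ for $u,w\in[-2,2]^n$, and let $p'\in(0,1)$. From $\tilde O(n^2\kappa^2/\delta^2)$ trajectories under $\pi^1$, one can compute a half-space that, with probability at least $1-p'$, contains $B$ and excludes $u$ or $w$.*

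Algorithm 2 maintains an estimate $c$ and searches for a challenger $u$ under which the policy for $c$ is poor. Comparing $u$ with $c$ would not suffice, because another policy might suit both. We instead compare $u$ with a point $w$ on the opposite side of $c$. To *cut* an ellipsoid means to replace it by a smaller one that contains its intersection with a given half-space (Appendix B.3).

> **Algorithm 2: Interactive IRL via Challengers**
>
> Let $E_0$ be the ball of radius $2n$ about $0$, and set $E=E_0$.
>
> 1. If $\operatorname{vol}E<(2\tau)^n$, return any commitment. Otherwise, let $c$ be the centre of $E$ and $\pi$ a deterministic optimal joint policy under $c$. Let $\ell_1,\dots,\ell_m$ be the functions of Lemma 2 for $\pi$.
> 2. For each nonzero $\ell_j$, set $E'=E_0$ and repeat the following while $\operatorname{vol}E'\ge(2\tau)^n$. Let $u$ be the centre of $E'$, let $w=c-(u-c)/(2n)$, and apply the first rule that fits.
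>    - (a) If $u\notin E$ or $u\notin\mathcal R_\tau$, cut $E'$ with a half-space that contains that set and excludes $u$.
>    - (b) If $w\notin\mathcal R_\tau$, cut $E$ with a half-space that contains $\mathcal R_\tau$ and excludes $w$. Go to step 1.
>    - (c) If Lemma 3 returns a disagreement above $4\delta$, obtain a half-space from Lemma 4. If it excludes $u$, cut $E'$ with it. Otherwise cut $E$ with it and go to step 1.
>    - (d) Cut $E'$ with $\{r:\ell_j(r)\ge\ell_j(u)\}$.
> 3. Return the first component of $\pi$.

*Proof sketch for Theorem 3.* Rules (a)–(c) never discard a point of $B$. So when the search for $\ell_j$ ends, rule (d) must have been applied to some $u$ with $\ell_j(u)$ nearly as large as $\ell_j(r^*)$. That pair $u,w$ is nearly confusable, and $c$ lies well inside the segment between them. The definition of $\rho^+$ then bounds $\mathcal L(\pi,u)$, and hence $\ell_j(r^*)$.

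## 6 Discussion and Future Work

The function $\rho$ gives the long-run minimax regret of Interactive IRL exactly when the partner is optimal. Under exploring starts, it also describes what polynomial resources can achieve with a near-optimal partner. None of the results requires the reward to be identifiable.

Our general lower bound lets the expert choose adversarially among her $\eta$-optimal responses. If she is known to follow an exact Boltzmann model, or to break ties uniformly, the upper bounds still hold but smaller regret may be possible. It remains open to close the gap between the factors $\kappa/n$ and $n\kappa$, and to decide whether the memory must be displayed to the expert. Unknown transitions and unannounced commitments are also not covered.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

(i) There are finitely many deterministic joint policies, so the minimax theorem gives
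$$\min_q\sup_{r\in F}\mathcal L(q,r)=\sup_\mu\min_\pi\mathbb E_\mu\mathcal L(\pi,r).$$
Values are linear in $r$. Hence the inner minimum equals $\mathbb E_\mu V^*(r)-V^*(\mathbb E_\mu r)$.

(ii) Monotonicity is immediate. If $F$ is $c\delta$-confusable, then $F/c\subseteq\mathcal R$ is $\delta$-confusable, and $\Gamma(F/c)=\Gamma(F)/c$.

(iii) Choose an $\eta$-confusable $F$ and a prior $\mu$ on it that come within $\varepsilon$ of $\rho(\eta)$. Let the expert answer each commitment with a fixed response that is $\eta$-optimal on all of $F$. Then $\pi_t$ is independent of $r^*\sim\mu$. Its expected regret is at least $\min_\pi\mathbb E_\mu\mathcal L(\pi,r)\ge\rho(\eta)-\varepsilon$. ∎

### A.2 Proof of Lemma 2

For the first choice, take $\ell_\pi(r)=\mathcal L(q,r)-\mathcal L(\pi,r)$ for each deterministic joint policy $\pi$. These functions are linear, and their maximum is $\mathcal L(q,r)$.

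For the second, let $\bar\pi:\mathcal S\to\Delta(A_1\times A_2)$ be a stationary policy with the same discounted occupancy measure from $D$ as $q$ (Puterman, 1994, Section 6.9). Define
$$\ell_{s,a,b}(r)=H\big(Q_{\bar\pi}(s,a,b;r)-V_{\bar\pi}(s;r)\big).$$
Clearly $|\ell_{s,a,b}(r)|\le2H^2\|r\|_\infty$. By telescoping, $\mathcal L(q,r)$ is the expected discounted sum of $Q_{\bar\pi}-V_{\bar\pi}$ along an optimal joint policy. It is therefore at most $\max\ell_{s,a,b}(r)$.

Let $V^*(s;r)$ be the optimal joint value from $s$. It dominates both $Q_{\bar\pi}(s,a,b;r)$ and $V_{\bar\pi}(s;r)$. Thus
$$\mathcal L(q,r)\ge D(s)\big(V^*(s;r)-V_{\bar\pi}(s;r)\big)\ge D(s)\,\ell_{s,a,b}(r)/H.\qquad∎$$

### A.3 Proof of Theorem 2

We use three geometric facts.

1. If a family of compact convex sets in $\mathbb R^n$ has empty intersection, so does a subfamily of at most $n+1$ sets (Helly).
2. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).
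3. If a linear function has a range of length $h$ on a convex body in $\mathbb R^n$, then the preimage of an interval of length $\xi$ contains at most a fraction $n\xi/h$ of its volume.

For the third fact, normalise the gradient to unit length. A level section of area $A$, joined to a minimiser and a maximiser, gives two cones inside the body with total volume $Ah/n$. So every section has area at most $n/h$ times the volume of the body.

**Part (a).** For either choice of $(k,\lambda)$ in Lemma 2, we show that Algorithm 1 has regret at most
$$(\lambda\rho(\delta)+\delta)T+8Hkn(n+1)\ln(40nH/\delta).\tag{1}$$

*Step 3 is possible.* If $F$ is nonempty, it is $\delta$-confusable. Lemmas 1(i) and 2 then give $\ell_j\le\lambda\rho(\delta)$ on $F$. For fixed $j$, consider the sets
$$\{r\in\mathcal R:\ \ell_j(r)\ge\lambda\rho(\delta)+\delta,\ \ \sigma(\pi^1)\text{ is }\delta\text{-optimal for }r\},$$
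indexed by $\pi^1$. They are compact and convex. Their intersection is empty, whether or not $F$ is. By Fact 1, at most $n+1$ of them have empty intersection. Let $X$ collect the corresponding commitments over all $j$. Any $r$ as in step 3 then satisfies $\mathcal L(q,r)\le\max_j\ell_j(r)<\lambda\rho(\delta)+\delta$.

*A neighbourhood of $r^*$ survives.* For each $v$ in step 4, $\langle v,r^*\rangle\ge0$ is exactly the loss of $\sigma(\pi^1)$ from $s$ under $r^*$. Since $\|v\|_1\le2H$, the cube of half-width $\xi/(2H)$ about $r^*$ always remains in $W$.

*There are few rounds.* We have $\langle v,c\rangle\le0$, so a cut keeps only points with $\langle v,r-c\rangle\ge-\xi$. Moreover, when a cut is made, the range of $\langle v,\cdot\rangle$ on $W$ has length above $\delta$. By Facts 2 and 3, the fraction of volume kept is at most $1-1/e+1/10<3/4$. The ratio between the initial volume and that of the surviving cube is $(40nH/\delta)^n$. The number of rounds is therefore at most
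$$1+\frac{n\ln(40nH/\delta)}{\ln(4/3)}\le4n\ln(40nH/\delta).$$
Each round has at most $k(n+1)$ episodes, each with regret at most $2H$.

*The final mixture is good.* On reaching step 6, every $v$ from the last round has $\langle v,r^*\rangle\le\delta$, because $r^*\in W$. So $\sigma$ is $\delta$-optimal for $r^*$ on $X$, and $\mathcal L(q,r^*)<\lambda\rho(\delta)+\delta$. The expert's response is at least as good as the second component of the policy drawn from $q$. This proves (1), and $(k,\lambda)=(m,\kappa)$ gives (a).

**Part (b).** Modify the algorithm as follows.

- Let $W$ be the convex hull of the points of $N^{-1}\mathbb Z^n\cap[-1,1]^n$ not yet discarded. Let $c$ be its centroid within its affine hull.
- In steps 1 and 3, use exact optimality and the threshold $\kappa\rho(0)+1/T$.
- In step 5, cut if $\max_W\langle v,\cdot\rangle>0$, discarding the grid points with $\langle v,r\rangle<0$.

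The reward $r^*$ is never discarded, and the arguments for steps 3 and 6 are unchanged.

At a cut, $\langle v,\cdot\rangle$ is nonconstant on $W$, since $\langle v,c\rangle\le0$. By Fact 2, either the dimension $j\ge1$ of $W$ drops, or its $j$-dimensional volume is multiplied by at most $1-1/e$. This volume is at most $(2\sqrt n)^j$. It is at least $N^{-j}/j!$, because $NW$ contains a lattice simplex whose Gram determinant is a positive integer. So there are $O(n\log(nN))$ cuts in each dimension, and $O(n^2\log(nN))$ rounds in all. Each round costs at most $2Hm(n+1)$. ∎

### A.4 Proof of Theorem 1

The lower bound is Lemma 1(iii). For the upper bound, we study $\rho$ near $0$.

Apply Carathéodory's theorem to the points $(r,V^*(r))$. It shows that priors on $n+2$ rewards suffice in Definition 1. Subsets of confusable sets are confusable. Hence $\rho(\delta)$ is a supremum over weighted $(n+2)$-tuples that are $\delta$-confusable. Values are rational functions of stationary policies and rewards, so confusability of a tuple is a first-order condition over the reals. By the Tarski–Seidenberg theorem, $\rho$ is semialgebraic.

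Next, $\rho$ is continuous at $0$. Take $\delta_i\downarrow0$ and weighted $\delta_i$-confusable tuples that come within $1/i$ of $\rho(\delta_i)$. Pass to a convergent subsequence. For any fixed commitment, the witnessing responses have a limit point, which is optimal for every reward in the limiting tuple. That tuple is thus $0$-confusable. So $\lim\rho(\delta_i)\le\rho(0)$, and monotonicity gives equality.

A semialgebraic function of one variable has finitely many discontinuities, so $\rho$ is continuous on some $[0,\delta_0]$ with $0<\delta_0\le1$. We now use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^M\le C'|f|$ for some $M\ge1$ and $C'$. Hence $(\rho(\delta)-\rho(0))^M\le C'\delta$ on $[0,\delta_0]$.

Apply (1) with $\lambda=1$ and $\delta=\min\{\delta_0,T^{-M}\}$. The first term is $\rho(0)T+O(1)$, and the second is $O(\log T)$. ∎

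### A.5 Proof of Corollary 1

By Theorem 1, both (i) and (ii) are equivalent to $\rho(0)=0$.

Suppose that $\rho(0)=0$ and $\{r,r'\}$ is $0$-confusable. A joint policy that is optimal for $(r+r')/2$ has average regret $0$ under $r$ and $r'$. It is therefore optimal for both, which gives (iii).

Conversely, assume (iii) and let $F$ be $0$-confusable. Its convex hull is $0$-confusable too. For two points of the hull, a shared optimal commitment and a shared optimal response form a joint policy that is optimal for both. The convex function $V^*$ is then affine on the segment between them. So $V^*$ is affine on the hull, and $\Gamma(F)=0$. ∎

We also verify the claim made after the corollary. Kleine Büning et al. assume the following for nonconstant $r$. If a joint policy is optimal under $r$ but not under $r^*$, then some $r^*$-optimal response to its commitment is not $r$-optimal. Let $\{r,r'\}$ be $0$-confusable, with $r$ nonconstant since otherwise (iii) is trivial. For $r^*$ strictly between $r$ and $r'$, every $r^*$-optimal response is $r$-optimal. The assumption thus makes every $r$-optimal joint policy $r^*$-optimal. Letting $r^*\to r'$ gives (iii).

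### A.6 Proof of Proposition 1

**The game.** Let $\gamma=1/2$. There are six absorbing states $z_i^\pm$, for $i\le3$. Write $u_i=r(z_i^+)-r(z_i^-)$. From every other state the process moves to $z_i^\pm$ with probability $(1\pm\phi_i)/6$, where $\phi\in[-1,1]^3$ depends on the actions. Up to a term independent of the actions, this move is worth $\langle\phi,u\rangle/6$.

- In one *decision state*, the learner chooses $\phi=\pm(1,1,1)$.
- In six *test states* $(i,j,\epsilon)$, with $i<j$ and $\epsilon=\pm1$, the expert picks $b=\pm1$ and the learner picks $i$ or $j$. This gives $\phi=be_i$ or $\phi=b\epsilon e_j$, respectively.

If the learner picks $i$ with probability $x$, the expert plays the sign of $f=xu_i+\epsilon(1-x)u_j$.

**Learnability.** For a $0$-confusable pair, $\langle\phi,u\rangle\langle\phi,u'\rangle\ge0$ whenever $\phi$ has at most two nonzero entries. So all $2\times2$ minors of $(u,u')$ vanish, and $u_iu_i'\ge0$ for each $i$. Thus $u$ and $u'$ lie on a common ray and share an optimal commitment.

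**Lower bound.** Take $r(z_i^\pm)=\pm u_i/2$ and zero rewards elsewhere, with
$$u=(1+\theta+\zeta,\ 1-\theta,\ -2),\qquad\theta\in[0,0.01],\quad|\zeta|\le0.01.$$
Call a test *live* if its $f$ vanishes somewhere in this rectangle. Call an episode live if it has a live test. Only $(1,2,-)$, $(1,3,+)$ and $(2,3,+)$ can be live. With fixed tie-breaking, a live episode has at most eight possible outcomes, and any other episode has one.

A live test has $|f|\le0.03$ throughout the rectangle, while the learner could secure $|f|\ge0.99$. So a live episode costs at least $0.96/78>1/100$. A live test also has $|\partial f/\partial\theta|\ge1/2$ and $|\partial f/\partial\zeta|\le1$. Its outcome is therefore the same for $\zeta$, $0$ and $-\zeta$, unless $\theta$ is within $2|\zeta|$ of one threshold determined by $x$.

Fix the learner's random bits, draw $\theta$ uniformly, and put $K=\lfloor(\log_2T)/12\rfloor$. As $\theta$ varies with $\zeta=0$, the first $K$ live episodes use at most $8^K\le T^{1/4}$ distinct commitments. So, with probability $1-O(T^{-1/4})$, the two runs with $\zeta=\pm T^{-1/2}$ coincide until the $K$th live episode or episode $T$, whichever comes first.

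In the first case, both runs have regret at least $K/100$. In the second, since $u_1+u_2+u_3=\zeta$, their regrets at the decision state sum to $\sqrt T/39$. ∎

### A.7 Proof of Proposition 2

**The game.** At $s_0$ the expert either *declines* or *delegates*. Declining leads through a delay state to an absorbing state with reward $t/2$. Delegating leads to a uniformly random state $i\in\{1,\dots,k\}$. There the learner chooses between two absorbing states with rewards $\pm\theta_i$. All other rewards are zero, and $\mathcal R=\{|\theta_i|\le t\le1\text{ for all }i\}$. The distribution $D$ puts mass $1-p$ on $s_0$ and spreads mass $p$ uniformly.

Let $x_i\in[-1,1]$ be the expected sign that the learner chooses at $i$ after delegation. The advantage of delegating is $f(x)/2$, where
$$f(x)=\langle x,\theta\rangle/k-t/2.$$

**The bound on $\rho$.** By monotonicity we may assume $\delta>0$. Let $F$ be $\delta$-confusable. A response puts probability at least $1/2$ on some action. So no two members of $F$ have $f(x)>4\delta$ and $f'(x)<-4\delta$ at the same $x$.

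If $\max f\le5\sqrt\delta$ for all members of $F$, then declining loses at most $2.5\sqrt\delta$ from $s_0$.

Otherwise, take a member with $a-t/2>5\sqrt\delta$, where $a=\|\theta\|_1/k\le t$. Let $x^*$ be a sign vector of $\theta$, and put $\alpha_\pm=(t/2\pm5\delta)/a$. Then $0\le\alpha_-\le\alpha_+\le1$ and $\alpha_+\ge1/2$. Also $f(\alpha_+x^*)=5\delta$, and $f(\alpha_-x)\le-5\delta$ for every $x$. Every member $(t',\theta')$ of $F$ therefore has $f'(\alpha_+x^*)\ge-4\delta$ and $f'(\alpha_-x)\le4\delta$. Subtracting gives
$$\alpha_+\langle x-x^*,\theta'\rangle/k\le8\delta+(\alpha_+-\alpha_-)\le10\sqrt\delta.$$
So $f'(x)-f'(x^*)\le20\sqrt\delta$. In addition $f'(x^*)\ge-4\delta$, since $f(x^*)>4\delta$. Delegating with $x^*$ thus loses at most $10\sqrt\delta$ from $s_0$, for every member of $F$.

The uniform part of $D$ adds at most $2Hp=4p$. Lemma 1(i) now gives the bound.

**Lower bound.** Let $t=1$ and draw $\theta$ uniformly from $\{\pm1\}^k$. The expert uses one fixed declining response unless delegating is strictly better. For fixed $x$, Hoeffding's inequality gives $\Pr(f(x)>0)\le e^{-k/8}$. Apply a union bound along the run in which she always declines. With probability at least $1/2$, she declines in all $T$ episodes. Each such episode costs at least $D(s_0)/4\ge1/8$. ∎

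## B Proofs for Section 5

### B.1 Proof of Lemma 3

Put $(r_1,r_2,r_3)=(u,w,u+w)$ and $\varepsilon=\delta/(5H)$. Start with the set $Z$ of all pairs $(s,z)$ with $z\in\varepsilon\mathbb Z^3$ and $\|z\|_\infty\le4H+\varepsilon$. The memory $z$ will record the values promised to the expert under the three rewards.

Consider a mixed action $x\in\Delta(A_1)$ and weights $\omega(a,b,s',z')\ge0$, for $(s',z')\in Z$, such that $\sum_{z'}\omega(a,b,s',z')=x_a$ for all $a,b,s'$. Define
$$Q_i(b)=r_i(s)+\gamma\sum_{a,s',z'}\mathcal P(s'\mid s,a,b)\,\omega(a,b,s',z')\,z_i'.$$
Say that $(s,z)$ is *supported* by $Z$ if some such $x$ and $\omega$ satisfy
$$\big|\max_bQ_i(b)-z_i\big|\le\varepsilon\qquad\text{for }i=1,2,3.\tag{2}$$
Once the three maximising actions are fixed, this is a linear feasibility problem. Support can thus be decided by $|A_2|^3$ linear programs. Delete unsupported pairs one at a time until none remains. Initially $|Z|=O(nH^6/\delta^3)$, so this takes polynomial time.

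*Every commitment is represented.* Take any commitment with memory. In each of its configurations, round the expert's three optimal values to the nearest grid point. The resulting pairs support one another. To see this, use the commitment's own mixed action and update rule, merging configurations with the same rounding. The Bellman equation then gives (2) with error at most $\varepsilon/2+\gamma\varepsilon/2$. None of these pairs can be the first among them to be deleted, so all survive. In particular, every state has a surviving pair.

*Every survivor is nearly realised.* Use the surviving pairs as configurations. At $(s,z)$, play $x$ and draw $z'$ with probability $\omega(a,b,s',z')/x_a$. By (2), the function $(s,z)\mapsto z_i$ has Bellman residual at most $\varepsilon$ in the expert's MDP with reward $r_i$. It is therefore within $H\varepsilon$ of her optimal value.

Choose the survivor $(s,z)$ that maximises $z_1+z_2-z_3$, and make it the starting configuration for $s$. Use any survivors for the other states. The resulting disagreement at $s$ is within $3\varepsilon/2+3H\varepsilon\le\delta$ of the supremum. It can be computed exactly by solving three MDPs. ∎

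### B.2 Proof of Lemma 4

Commit to $\pi^1$ for $K$ episodes. Let $N_t\in\mathbb R^n$ count the state visits in the first $L=\lceil H\ln(16H/\delta)\rceil$ steps of episode $t$. Define
$$\hat y=\frac1K\sum_t\frac{\mathbf 1\{\text{episode }t\text{ starts at }s\}}{D(s)}N_t,\qquad\bar y=\frac1K\sum_ty_s(\pi^1,\pi^2_t).$$
Condition on the past and on $\pi^2_t$. The $t$th summand of $\hat y$ then has mean within $\gamma^LH\le\delta/16$ of $y_s(\pi^1,\pi^2_t)$ in the $1$-norm. Its entries lie in $[0,L/D(s)]$. Apply the Azuma–Hoeffding inequality in each coordinate, with accuracy $\delta/(16n)$. For
$$K=O\Big(\frac{n^2L^2}{\delta^2D(s)^2}\log\frac n{p'}\Big),$$
we obtain $\|\hat y-\bar y\|_1\le\delta/8$ with probability at least $1-p'$. Assume this event.

Let $y_u$ and $y_w$ be the visit vectors from $s$ of optimal responses under $u$ and $w$. Put $G_u=\{r:\langle y_u-\hat y,r\rangle\le7\delta/4\}$, and define $G_w$ likewise. Each response was $\eta$-optimal, so $\langle y_u-\bar y,r^*\rangle\le\eta$. For $r\in B$ it follows that
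$$\langle y_u-\hat y,r\rangle\le\eta+2H\tau+\delta/4\le7\delta/4.$$
So $B\subseteq G_u$, and similarly $B\subseteq G_w$.

Since $\langle\bar y,u+w\rangle\le V^*_{\pi^1}(s;u+w)$, we also have
$$\langle y_u-\hat y,u\rangle+\langle y_w-\hat y,w\rangle\ge d(\pi^1,s)-\delta/2>7\delta/2.$$
Hence $u\notin G_u$ or $w\notin G_w$, and we return the corresponding half-space. If neither holds, the estimate has failed, and we return any half-space that excludes $u$. ∎

### B.3 Proof of Theorem 3

We use the shallow-cut ellipsoid method (Grötschel et al., 1988, Chapter 3). Let $E$ be an ellipsoid with centre $c$. Let $G$ be a half-space whose interior misses a point of $c+(E-c)/(2n)$. Then one can compute an ellipsoid containing $E\cap G$ with volume at most $(1-\Omega(1/n))\operatorname{vol}E$. Polynomially many such steps can be performed with polynomial precision.

**Complexity.** Every cut of $E'$ uses a half-space whose interior misses the centre $u$. Every cut of $E$ excludes $w$. In that case $u\in E$, so $w\in c+(E-c)/(2n)$ by the symmetry of $E$. Each ellipsoid therefore falls below volume $(2\tau)^n$ after $O(n^2\log(n/\tau))$ cuts. The total number of iterations is at most
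$$I=O\big(mn^4\log^2(n/\tau)\big).$$
Use Lemma 4 with $p'=p/I$. Together with Lemma 3, this gives the stated bounds on episodes and time.

With probability at least $1-p$, every use of Lemma 4 succeeds. Assume this event. Then $B\subseteq E$ throughout. Since $\operatorname{vol}B=(2\tau)^n$, the algorithm ends in step 3.

**Challengers that reach rule (d) have small regret.** Suppose that rule (d) is applied to $u,w\in\mathcal R_\tau$. By Lemma 3, all disagreements are at most $5\delta$. For any commitment with memory, an optimal response under $u+w$ is then $5\delta$-optimal for both $u$ and $w$. Indeed, its two losses from $s$ are nonnegative and sum to $d(\pi^1,s)$.

Choose $u',w'\in\mathcal R$ within $\tau$ of $u,w$ in the maximum norm. Since $2H\tau\le\delta$, the set $\{u',w'\}$ is $6\delta$-confusable for commitments with memory.

With $\alpha=1/(2n+1)$ we have $c=\alpha u+(1-\alpha)w$. The policy $\pi$ is optimal under $c$, and $V^*$ is $H$-Lipschitz in the maximum norm. Hence
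$$\begin{aligned}\alpha\mathcal L(\pi,u)&\le\alpha\mathcal L(\pi,u)+(1-\alpha)\mathcal L(\pi,w)\\&=\alpha V^*(u)+(1-\alpha)V^*(w)-V^*(c)\\&\le\rho^+(6\delta)+2H\tau.\end{aligned}$$
Lemmas 1(ii) and 2, together with $2n+1\le3n$, give
$$\ell_j(u)\le3n\kappa\big(6\rho^+(\delta)+2H\tau\big).\tag{3}$$

**The returned commitment is good.** Consider the last execution of step 2 and any nonzero $\ell_j$. Its loop starts with $B\subseteq E'$ and ends with $\operatorname{vol}E'<\operatorname{vol}B$. The half-spaces of rules (a) and (c) contain $B$. So some application of rule (d) excluded a point $r\in B$, which means that $\ell_j(r)<\ell_j(u)$. By (3) and $H\le\kappa$,
$$\ell_j(r^*)\le\ell_j(u)+2H^2\tau\le18n\kappa\rho^+(\delta)+8n\kappa H\tau=18n\kappa\rho^+(\delta)+\delta.$$
The same bound is trivial when $\ell_j=0$. By Lemma 2 it also bounds $\mathcal L(\pi,r^*)$. Replacing the second component of $\pi$ by an $\eta$-optimal response adds at most $\eta\le\delta$. ∎

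### B.4 Proof of Proposition 3

We reduce from Max-Cut. The input is a graph with $M$ edges and an integer $1\le k\le M$.

**The game.** There are absorbing states $g,o,h$ with rewards $t,0,\theta$. All other rewards are zero, and $\mathcal R=\{0\le t\le1,\ |\theta|\le t/(4M)\}$. The other states are as follows.

- At a vertex state $v$, the learner chooses $g$ or $o$. Let $x_v$ be the probability of $g$.
- At an edge state, the expert chooses one of its two endpoints.
- At $s_1$, the learner chooses $h$ or $o$.
- At $s_0$, the expert chooses $b_1$ or $b_2$. Action $b_1$ leads with equal probability to a uniformly random edge state or to $h$. Action $b_2$ leads with equal probability to a uniformly random endpoint of a uniformly random edge, or to a lottery that gives $g$ with probability $k/(2M)$ and $o$ otherwise.

Insert delay states so that every path from $s_0$ is absorbed after exactly three steps. Write $\operatorname{cut}(x)=\sum_{vv'}|x_v-x_{v'}|$, where the sum is over edges. The maximum of two numbers exceeds their mean by half their distance. So the expert's advantage of $b_1$ over $b_2$ is
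$$\frac18\Big(\theta+t\,\frac{\operatorname{cut}(x)-k}{2M}\Big).\tag{4}$$
For every reward in $\mathcal R$, choosing $x\equiv1$ and $b_2$ is jointly optimal outside $s_1$.

**Yes-instances have small $\rho$.** If the graph has a cut of size at least $k$, then by continuity some $x$ has $\operatorname{cut}(x)=k$. There (4) equals $\theta/8$. So no $\delta$-confusable set contains rewards with both $\theta>16\delta$ and $\theta'<-16\delta$. One of the two choices at $s_1$ then loses at most $16\delta$ on the whole set. Lemma 1(i) gives $\rho(\delta)\le16\delta$.

**Low regret finds a cut.** Let $r_\pm$ have $t=1$ and $\theta=\pm1/(4M)$. If $\operatorname{cut}(x)\le k-1$, then (4) is negative for both rewards, and one easily computed response is optimal for both. Simulate the learner with these responses for $T$ episodes, within its polynomial time bound. Accept if it ever commits to an $x$ with $\operatorname{cut}(x)>k-1$.

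For $U$ uniform on $[0,1]$, the cut defined by $\{v:x_v>U\}$ has expected size $\operatorname{cut}(x)$. Acceptance therefore implies that a cut of size at least $k$ exists.

Conversely, suppose that a yes-instance is accepted with probability below $1/2$. On a non-accepting run, the regrets at $s_1$ under $r_+$ and $r_-$ sum to $T/(4Mn)$. So the expected regret is at least $T/(16Mn)$ under one of the two rewards. For a sufficiently large polynomial $T$, this contradicts the bound $\mathrm{poly}(n)\,T^{1-\alpha}$. Hence Max-Cut lies in RP. ∎
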